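\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\lin}{span}

\begin{document}

\title{Composability of concave $f$-entropies with a single distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H(P)=-\sum_i f(p_i)$, with $f$ continuous and strictly convex and $f(0)=f(1)=0$, and fix one non-deterministic distribution $Q$ of finite entropy. Suppose that $H(P\otimes Q)$ is a function of $H(P)$ for distributions $P$ on three states. We prove that $H$ is a multiple of a Tsallis entropy unless the probabilities in $Q$ are all integer powers of one number, in which case the other solutions are log-periodic. For example, the single coin $Q=(\frac13,\frac23)$ characterizes the Tsallis family within this class.
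\end{abstract}

\section{Introduction}
In this paper $f$ is a continuous, strictly convex function on $[0,1]$ with $f(0)=f(1)=0$. No differentiability or normalization is assumed. The $f$-entropy of a finite or countable probability distribution $P=(p_i)$ is
\[
H_f(P)=-\sum_i f(p_i).
\]
We call $H_f$ a Tsallis entropy \cite{havrda,tsallis} if $f$ is a positive multiple of one of the functions
\[
f_\alpha(x)=\frac{x^\alpha-x}{\alpha-1}\quad(\alpha>0,\ \alpha\ne1),\qquad f_1(x)=x\log x .
\]

An entropy is composable if $H_f(P\otimes Q)$ is determined by $H_f(P)$ and $H_f(Q)$ for all $P$ and $Q$. Petersen \cite{petersen} showed, for analytic strictly convex $f$, that only the Tsallis entropies have this property. Every other such entropy therefore fails to compose with some system $Q$. We ask with which systems it can still compose.

To make this precise, let $Q=(q_j)$ be a finite or countable distribution with $0<q_j<1$ for all $j$ and $H_f(Q)<\infty$. These conventions on $Q$ apply throughout. Let $\Delta$ be the set of distributions $(p_1,p_2,p_3)$ with positive entries. We call $Q$ a \emph{partner} of $H_f$ if
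\begin{equation}
\label{eq:partner}
H_f(P\otimes Q)=g(H_f(P))\qquad\text{for all }P\in\Delta
\end{equation}
for some function $g$, on which we impose no condition. We call $Q$ \emph{arithmetic} if all the $q_j$ are integer powers of a single $\rho\in(0,1)$.

Our main result, Theorem \ref{thm:main}, determines the partners of every $f$-entropy. \emph{If $H_f$ has one non-arithmetic partner, then it is a Tsallis entropy.} Any other $f$-entropy that has a partner is given by
\begin{equation}
\label{eq:logper}
f(x)=Kf_\alpha(x)+x^\alpha\varphi(\log x)
\end{equation}
with $\varphi$ periodic, and its partners are exactly the distributions made of powers of one number $\rho$. It follows that one coin with a rational bias other than $\frac12$ suffices to force a Tsallis entropy. So do any two different coins, apart from one exceptional pair.

The characterizations in \cite{hotta,petersen,enciso} let both $P$ and $Q$ vary. Losonczi \cite{losonczi} needs only three states for $P$ and two for $Q$, and only measurability of $f$, but he prescribes the composition law and lets $Q$ run through all coins. The closest work is that of Bom and Bessa \cite{bom}. They take $f$ continuous and $H_f$ unbounded above, and obtain the Tsallis entropies with $\alpha\le1$ from composability of \emph{all} finite $P$ with \emph{two} uniform distributions of multiplicatively independent sizes. They also give strictly concave log-periodic entropies which show that one uniform distribution is not enough.

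Their theorem does not require convexity of $f$, and ours does. Under that hypothesis, which is the one emphasized in \cite{petersen}, we need only one partner and three states, and we cover bounded entropies as well. Section \ref{sec:discussion} shows that the result is false if convexity is dropped, and false with two states in place of three.

There are two difficulties. A single non-uniform $Q$ gives only one relation among several dilates of $f$, and we separate these by using convexity and a theorem of Lau and Rao \cite{laurao}. Secondly, the arguments in \cite{petersen,enciso,bom} for the affineness of $g$ need four or more states, and on three states one $f$-entropy can be a nonlinear function of another. We show that such a pair must come from a plane cubic curve, which is a form of the Graf--Sauer theorem on webs \cite{graf}. We then rule out the cubic by locating poles in the complex plane.

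\section{Partners of an $f$-entropy}
Given $Q$, put
\[
F(x)=\sum_j f(q_jx),\qquad 0\le x\le1,
\]
so that $H_f(P\otimes Q)=-\sum_iF(p_i)$. When $q_j$ lies to the left of the minimum point of $f$ we have $|f(q_jx)|\le|f(q_j)|$, so the series converges uniformly. Thus $F$ is continuous and strictly convex, with $F(0)=0$. We write $u$ and $v$ for the right derivatives of $f$ and $F$ on $(0,1)$. They are strictly increasing, right continuous and integrable. Monotone convergence of the difference quotients gives
\begin{equation}
\label{eq:uv}
v(x)=\sum_j q_j\,u(q_jx),\qquad 0<x<1.
\end{equation}

We start with the case where $g$ is known to be affine.

\begin{theorem}
\label{thm:affine}
Equation (\ref{eq:partner}) holds with an affine function $g$ if and only if there is a real number $\alpha$ such that
\begin{equation}
\label{eq:scaling}
f(tx)=t^\alpha f(x)+xf(t),\qquad 0\le x\le1,
\end{equation}
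for each of the numbers $t=q_j$. In that case, for every distribution $P$,
\begin{equation}
\label{eq:law}
H_f(P\otimes Q)=\Big(\sum_jq_j^\alpha\Big)H_f(P)+H_f(Q).
\end{equation}
\end{theorem}

We use the Lau--Rao theorem \cite{laurao} in the following form. Let $\nu$ be a nonzero finite positive measure on $(0,\infty)$. Let $h\ge0$ be locally integrable on $[0,\infty)$ and not almost everywhere zero, and suppose that $h(s)=\int h(s+y)\,d\nu(y)$ for almost all $s\ge0$. Then there is a real $\beta$ with $\int e^{\beta y}d\nu(y)=1$ such that, for each $y$ in the support of $\nu$, we have $h(s+y)=e^{\beta y}h(s)$ for almost all $s\ge0$.

\begin{proof}
Suppose that $g$ is affine with slope $\lambda$, and put $\psi=F-\lambda f$. Then $\sum_i\psi(p_i)$ is constant on $\Delta$, hence on its closure. Comparing $(x,y,1-x-y)$ with $(x+y,0,1-x-y)$ gives $\psi(x+y)=\psi(x)+\psi(y)$, so $\psi(x)=\mu x$ for some $\mu$. Since $f$ and $F$ are strictly convex, $\lambda>0$. By (\ref{eq:uv}),
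\[
\sum_jq_j\,u(q_jx)=\lambda u(x)+\mu .
\]
Fix $\delta>0$, and put $y_j=-\log q_j$ and $h(s)=u(e^{-s})-u(e^{-s-\delta})$ for $s>0$. This function is positive, left continuous and locally integrable on $[0,\infty)$, and
\[
h(s)=\lambda^{-1}\sum_jq_j\,h(s+y_j).
\]
The Lau--Rao theorem gives $h(s+y_j)=e^{\beta y_j}h(s)$ almost everywhere, and so for all $s>0$ by left continuity. The number $\beta$ is the unique solution of $\sum_jq_je^{\beta y_j}=\lambda$, so it does not depend on $\delta$. With $\alpha=1-\beta$ we have shown that
\[
u(q_jx)-u(q_jx')=q_j^{\alpha-1}\big(u(x)-u(x')\big),\qquad 0<x'<x<1.
\]
Hence $f(q_jx)-q_j^\alpha f(x)$ is an affine function of $x$. Its values at $0$ and $1$ yield (\ref{eq:scaling}).

Conversely, summing (\ref{eq:scaling}) over $t=q_j$ gives $F(x)=(\sum_jq_j^\alpha)f(x)-xH_f(Q)$. The sum $\sum_j q_j^\alpha$ is finite because $F$ and $H_f(Q)$ are. This implies (\ref{eq:law}).
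\end{proof}

\begin{corollary}
Suppose that (\ref{eq:scaling}) holds for some real $\alpha$ and some $t\in(0,1)$. Then $\alpha$ is positive and is determined by $f$. Let $\Gamma$ be the set of all $t\in(0,1]$ that satisfy (\ref{eq:scaling}). Either $\Gamma=(0,1]$ and $H_f$ is a Tsallis entropy, or $\Gamma=\{1,\rho,\rho^2,\dots\}$ for some $\rho\in(0,1)$. In the second case $f$ has the form (\ref{eq:logper}), where $K>0$ and $\varphi$ has period $\log\rho$.
\end{corollary}

\begin{proof}
The function $d(x)=f(x)-2f(x/2)$ is continuous and positive on $(0,1]$, and $d(tx)=t^\alpha d(x)$. So $d(x)/x^\alpha$ stays between two positive constants. This determines $\alpha$, and $\alpha>0$ since $d(x)\to0$ as $x\to0$.

A number $t$ is in $\Gamma$ exactly when $f(tx)-t^\alpha f(x)$ is linear in $x$. Hence $\Gamma$ is closed in $(0,1]$, and is stable under products and under quotients that do not exceed $1$. The numbers $\pm\log t$ with $t\in\Gamma$ thus form a nonzero closed subgroup of $\mathbb R$, which gives the two possibilities for $\Gamma$.

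Let $\Gamma=(0,1]$. Interchanging $t$ and $x$ in (\ref{eq:scaling}) gives $f(x)(t^\alpha-t)=f(t)(x^\alpha-x)$, which settles the case $\alpha\ne1$. For $\alpha=1$, the continuous function $f(x)/x$ turns products into sums, so it is a multiple of $\log x$.

In the other case put $K=f(\rho)/f_\alpha(\rho)$ and $k=f-Kf_\alpha$. As $f_\alpha$ also satisfies (\ref{eq:scaling}) and $k(\rho)=0$, we get $k(\rho x)=\rho^\alpha k(x)$. This is (\ref{eq:logper}).
\end{proof}

It remains to show that $g$ is always affine. Strict convexity of $f$ and $F$ is not enough for this. For instance, $f(x)=x^2-x$ and $F(x)=3x^4-4x^3+3x^2-2x$ are strictly convex, and Newton's identities give
\[
H_F(P)=3H_f(P)-\tfrac32H_f(P)^2,\qquad P\in\Delta .
\]

The next two lemmas describe pairs of this kind and make no use of (\ref{eq:uv}). Let $f,F$ be any strictly convex functions on $(0,1)$, with right derivatives $u,v$, and consider the injective map $c(x)=(u(x),v(x))$ into the plane. We call the pair $f,F$ \emph{exceptional} if $\sum_iF(p_i)$ is a function of $\sum_if(p_i)$ on $\Delta$, but the image of $c$ is not contained in a line. The first lemma uses the standard device of gaining regularity by integration (see \cite{jarai}).

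\begin{lemma}
\label{lma:smooth}
For an exceptional pair, $c$ is of class $C^\infty$, and $c(x),c(y),c(z)$ are collinear for all $(x,y,z)\in\Delta$. For each $x\in(0,1)$, the lines through $c(y)$ and $c(1-x-y)$, $0<y<\frac12(1-x)$, are not all the same.
\end{lemma}

\begin{proof}
Let $J$ be the set of points in $(0,1)$ where both $f$ and $F$ are differentiable. Its complement is countable, and $c$ is continuous at each point of $J$.

Let $P=(x,y,z)\in\Delta\cap J^3$. The functions $S=\sum_if(p_i)$ and $T=\sum_iF(p_i)$ on $\Delta$ are differentiable at $P$. If $c(x),c(y),c(z)$ were not collinear, $dS$ and $dT$ would be independent at $P$. There would then be tangent vectors $e_\pm$ with $dS(e_\pm)=\pm1$ and $dT(e_\pm)=1$. For small $\varepsilon>0$, the segment from $P+\varepsilon e_-$ to $P+\varepsilon e_+$ would contain a point where $S=S(P)$, although $T>T(P)$ on the whole segment. This is impossible, so collinearity holds on $\Delta\cap J^3$.

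We claim that no line $L$ contains $c(J\cap(0,\varepsilon))$ for any $\varepsilon>0$. Suppose that one does, with $\varepsilon=2^{-k}\le\frac12$. If $x\in J\cap(1-2\varepsilon,1)$, then $1-x$ is a sum of two distinct points of $J\cap(0,\varepsilon)$, so $c(x)\in L$. If now $x\in J\cap(0,2\varepsilon)$, then $1-x$ is a sum of two distinct points, one in $J\cap(0,\varepsilon)$ and one in $J\cap(1-2\varepsilon,1)$, so again $c(x)\in L$. Thus $\varepsilon$ may be doubled. Repeating this gives $c(J)\subset L$, and by right continuity the whole image of $c$ lies in $L$. This contradiction proves the claim.

Fix $x_0\in(0,1)$. For all but countably many $y\in(0,1-x_0)$, the numbers $y$ and $1-x_0-y$ are distinct points of $J$, and their images span a line. By the claim and right continuity, two such values $y_1,y_2$ give different lines. This proves the last assertion.

Put $\hat c=(1,u,v)$, and for $x$ near $x_0$ define vectors in $\mathbb R^3$ by
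\[
n_i(x)=\int k_i(y)\;\hat c(y)\times\hat c(1-x-y)\,dy,\qquad i=1,2,
\]
where $k_i\ge0$ is smooth, has integral $1$ and is supported close to $y_i$. If the supports are small enough and $x$ is close enough to $x_0$, then $n_i(x)$ is close to $\hat c(y_i)\times\hat c(1-x_0-y_i)$, and therefore $n_1(x)\times n_2(x)\ne0$.

The entries of $n_i$ are linear combinations of the convolutions
\begin{equation}
\label{eq:conv}
\int k_i(y)\,a(y)\,b(1-x-y)\,dy,\qquad a,b\in\{1,u,v\}.
\end{equation}
These are Lipschitz in $x$, since $k_ia$ has bounded variation and $b$ is locally bounded. Collinearity gives $\hat c(x)\cdot n_i(x)=0$ for $x\in J$ near $x_0$, and by right continuity for all $x$ near $x_0$. So $n_1\times n_2$ is a nonzero multiple of $\hat c$, and dividing it by its first coordinate gives $\hat c$. As $x_0$ was arbitrary, $c$ is locally Lipschitz on $(0,1)$.

If $c$ has locally bounded weak derivatives up to order $m\ge1$, then the functions (\ref{eq:conv}) have them up to order $2m$, and hence so does $c$. Thus $c$ is smooth and $J=(0,1)$.
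\end{proof}

We now recall the classical parametrization of plane cubics (see \cite[Chapters III and VI]{silverman}). Take an irreducible cubic in the complex projective plane, together with a nonsingular flex on it. Its nonsingular points correspond biholomorphically to $\mathbb C/\Lambda$, for a discrete subgroup $\Lambda$, by a map $t\mapsto(A(t):B(t):C(t))$. The flex corresponds to $t=0$, and three distinct points are collinear exactly when their parameters have sum in $\Lambda$. Here $A,B,C$ are entire functions without a common zero. According as the cubic is smooth, nodal or cuspidal, they form a basis of
\begin{equation}
\label{eq:spaces}
\begin{array}{ll}
\lin\{\sigma^3,\ \sigma^3\wp,\ \sigma^3\wp'\}, & \Lambda\text{ of rank }2,\\[2pt]
\lin\{e^{\omega t},\ e^{2\omega t},\ e^{3\omega t}-1\},\quad & \Lambda=(2\pi i/\omega)\mathbb Z,\quad \omega\in\mathbb C\setminus\{0\},\\[2pt]
\lin\{1,\ t,\ t^3\}, & \Lambda=\{0\},
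\end{array}
\end{equation}
where $\sigma$ and $\wp$ are the Weierstrass functions of $\Lambda$. This list is stable under rescaling of $t$.

The following lemma is the version of the Graf--Sauer theorem that we need. Its proof follows the pattern of the converse of Abel's theorem (see \cite{pereira}). The related equation with $v=u'$ is solved in \cite{braden}.

\begin{lemma}
\label{lma:cubic}
For an exceptional pair there is a basis $A,B,C$ of one of the spaces (\ref{eq:spaces}) such that, with $t=x-\frac13$,
\[
A(t)\ne0,\qquad u(x)=\frac{B(t)}{A(t)},\qquad v(x)=\frac{C(t)}{A(t)}\qquad(0<x<1).
\]
\end{lemma}

\begin{proof}
Use coordinates $(\xi,\eta)$ in the plane. If $P=(x_1,x_2,x_3)\in\Delta$ has distinct entries, the points $c(x_i)$ lie on a line $\eta=\lambda\xi+\mu$, where $\lambda$ and $\mu$ are smooth functions of $P$. Put $u_i=u(x_i)$ and $\tau_i=v'(x_i)-\lambda u'(x_i)$. Differentiating $v(x_i)=\lambda u_i+\mu$ gives
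\begin{equation}
\label{eq:forms}
\tau_i\,dx_i=u_i\,d\lambda+d\mu,\qquad i=1,2,3.
\end{equation}
If $\tau_1=0$, then $\tau_i\,dx_i=(u_i-u_1)\,d\lambda$ for $i=2,3$. Since $dx_2$ and $dx_3$ are independent, this forces $d\lambda=0$. By symmetry, all the $\tau_i$ are nonzero wherever $d\lambda\ne0$.

Let $x\in(0,1)$. The lines in the last assertion of Lemma \ref{lma:smooth} all pass through $c(x)$, so their slope is not constant. Hence there is a $P$ with distinct entries, with $x_1=x$, and with $d\lambda\ne0$. By (\ref{eq:forms}), both $(\lambda,\mu)$ and $(\lambda,x_1)$ are coordinate systems near $P$. We work on a small rectangle in $(\lambda,\mu)$, centered at $(\lambda_0,\mu_0)$.

From $\sum_i dx_i=0$ and (\ref{eq:forms}) we get $\sum_i1/\tau_i=\sum_iu_i/\tau_i=0$. So the rational function of $\xi$
\[
R=\sum_{i=1}^3\frac1{\tau_i(\xi-u_i)}
\]
has three simple poles and is $O(\xi^{-3})$ at infinity. Therefore $1/R=\sum_{k=0}^3a_k\xi^k$ with smooth coefficients $a_k(\lambda,\mu)$. For every large fixed $\xi$, the form
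\[
\sum_{i=1}^3\frac{dx_i}{\xi-u(x_i)}=R\,(\xi\,d\lambda+d\mu)
\]
is closed, as its left side shows. Thus $R$, and with it $1/R$, is annihilated by $\partial_\lambda-\xi\partial_\mu$. This means that
\begin{equation}
\label{eq:system}
\partial_\lambda a_0=0,\qquad \partial_\lambda a_k=\partial_\mu a_{k-1}\quad(k=1,2,3),\qquad \partial_\mu a_3=0 .
\end{equation}
In particular $\partial_\mu^{4-k}a_k=\partial_\lambda^{3-k}\partial_\mu a_3=0$, so $a_k$ is a polynomial in $\mu$ of degree at most $3-k$. There is consequently a polynomial $\Phi(\xi,\eta)\neq 0$ of degree at most $3$ such that
\[
1/R=\Phi(\xi,\lambda\xi+\mu)
\]
when $\lambda=\lambda_0$. The coefficients of both sides solve (\ref{eq:system}), which determines $a_0,\dots,a_3$ successively from their values at $\lambda_0$. So the identity holds on the whole rectangle.

Taking the value and the $\xi$-derivative of this identity at $\xi=u_1$, we find
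\[
\Phi(c(x_1))=0,\qquad \Phi_\xi(c(x_1))+\lambda\Phi_\eta(c(x_1))=v'(x_1)-\lambda u'(x_1).
\]
As $\lambda$ and $x_1$ are independent variables, it follows that near $x$
\begin{equation}
\label{eq:ode}
\Phi(c)=0,\qquad u'=-\Phi_\eta(c),\qquad v'=\Phi_\xi(c).
\end{equation}
Hence $c$ is real analytic near $x$. Also $c'(x)\ne0$, because $\tau_1\ne0$. Since $x$ was arbitrary, $c$ is analytic with $c'\neq0$ on $(0,1)$, and (\ref{eq:ode}) holds on all of $(0,1)$ with a single $\Phi$. In particular every $c(x)$ is a nonsingular point of the curve $\Phi=0$.

By analyticity, some irreducible complex factor of $\Phi$ vanishes along $c$. Its degree is not $1$, as the pair is exceptional. Its degree is not $2$, as an irreducible conic has no three distinct collinear points. So $\Phi$ is an irreducible cubic. The points $c(\frac13-\varepsilon),c(\frac13),c(\frac13+\varepsilon)$ are collinear, and by Rolle's theorem any limit of these lines as $\varepsilon\to0$ meets $c$ to order at least $3$ at $\frac13$. Thus $c(\frac13)$ is a flex.

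Parametrize the cubic as above, starting from this flex. For small $s$, let $\theta(s)$ be the parameter of $c(\frac13+s)$, chosen continuously with $\theta(0)=0$. Collinearity gives $\theta(s_1)+\theta(s_2)+\theta(s_3)=0$ for small distinct $s_i$ with sum $0$, and by continuity for all small $s_i$ with sum $0$. So $\theta(s)=\kappa s$, and $\kappa\ne0$ because $c$ is injective. After rescaling the parameter we may take $\kappa=1$. Then $Au=B$ and $Av=C$ near $x=\frac13$, hence on $(0,1)$. Finally $A\ne0$ there, because $A,B,C$ have no common zero.
\end{proof}

\begin{theorem}
\label{thm:law}
If $Q$ is a partner of $H_f$, then (\ref{eq:partner}) holds with an affine function $g$.
\end{theorem}

\begin{proof}
Let $F(x)=\sum_jf(q_jx)$ again. If the image of $c$ lies in a line, then $v=\lambda u+\mu$, so $F(x)=\lambda f(x)+\mu x$ and we are done. Assume instead that the pair $f,F$ is exceptional.

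By Lemma \ref{lma:cubic}, $u$ and $v$ extend to $\Lambda$-periodic meromorphic functions of $z\in\mathbb C$. We regard $A,B,C$ as functions of $z=t+\frac13$. The zeros of $A$ are exactly the points where $u$ or $v$ has a pole. At a pole of $u$ that is not a pole of $v$ we have $(A:B:C)=(0:1:0)$. The parametrization is injective on $\mathbb C/\Lambda$, so
\begin{equation}
\label{eq:oneclass}
\text{the poles of $u$ that are not poles of $v$ are all congruent modulo $\Lambda$.}
\end{equation}

Since $u$ is integrable on $(0,1)$, it has no pole at $0$. On any disc, all but finitely many of the functions $u(q_jz)$ are therefore holomorphic and uniformly bounded. It follows that (\ref{eq:uv}) extends to an identity of meromorphic functions,
\begin{equation}
\label{eq:uvC}
v(z)=\sum_jq_j\,u(q_jz),\qquad z\in\mathbb C .
\end{equation}
In particular $v$ has no pole at $0$.

Let $r=\max_jq_j<1$. Call a pole $a$ of $u$ \emph{first} if there is no other pole of $u$ on the segment $[0,a]$. For such an $a$, (\ref{eq:uvC}) shows that $v$ has no pole on the segment $[0,a/r)$. It does have a pole at $a/r$, since the terms that are singular there are those with $q_j=r$, and these are identical. On a ray from $0$ that contains no pole of $u$, there is no pole of $v$. Together with (\ref{eq:oneclass}), this gives two facts:
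\begin{itemize}
\item[(i)] all first poles are congruent modulo $\Lambda$;
\item[(ii)] for each pole $b$ of $v$ there is an $s\in(0,1)$ such that $sb$ is a first pole.
\end{itemize}

\emph{Case 1: $u$ has a pole and $\Lambda\ne\{0\}$.} Then $v$ has a pole $b$, and $b\notin\Lambda$ because $0$ is not a pole. Choose a real-linear map $\ell:\mathbb C\to\mathbb R$ with $\ell(\Lambda)=\mathbb Z$ and $\ell(b)\notin\mathbb Z$. (In rank $2$, one of the two coordinates with respect to a basis of $\Lambda$ will do. In rank $1$, send a generator to $1$. Then $\ell(b)\notin\mathbb Z$ automatically if $b\in\mathbb R\Lambda$, and $\ell(b)$ can be prescribed otherwise.) The class $b+\Lambda$ contains poles $b_\pm$ of $v$ with
\[
\ell(b_-)<0<\ell(b_+)=\ell(b_-)+1 .
\]
By (ii) there are first poles $a_\pm=s_\pm b_\pm$ with $0<s_\pm<1$. Then $0<\ell(a_+-a_-)<1$. But by (i) this number is an integer.

\emph{Case 2: $u$ has a pole and $\Lambda=\{0\}$.} There is exactly one first pole $a$, so all the zeros of $A$ lie on the open ray from $0$ through $a$. Now
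\[
A\in\lin\{1,t,t^3\}=\lin\{1,z,z^3-z^2\},
\]
and $A$ has the distinct zeros $a$ and $a/r$. So $A$ has degree $3$, and its zeros have sum $1$. As they are on one ray, they all lie in $(0,1)$. This contradicts Lemma \ref{lma:cubic}.

\emph{Case 3: $u$ is entire.} Then $v$ is entire too, and $A$ has no zeros. The group $\Lambda$ cannot have rank $2$, since $u$ is not constant.

If $\Lambda=\{0\}$, then $A$ is constant and $u,v\in\lin\{1,z,z^3-z^2\}$. Let $\gamma$ be the coefficient of $z^3$ in $u$. By (\ref{eq:uvC}), the coefficients of $z^3$ and $z^2$ in $v$ are $\gamma\sum_jq_j^4$ and $-\gamma\sum_jq_j^3$. Their sum must vanish, so $\gamma=0$. Then $u$ and $v$ are both affine, and the image of $c$ lies in a line, contrary to our assumption.

If $\Lambda$ has rank $1$, put $w=e^{\omega t}$. As a polynomial in $w$, $A$ has no nonzero root, so it is a multiple of $w$ or of $w^2$. Replacing $\omega$ by $-\omega$ in the latter case, we have
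\[
u,v\in\lin\{1,\ w,\ w^2-w^{-1}\}.
\]
Thus $u(z)=\sum_{k=-1}^2\gamma_ke^{k\omega z}$, where $\gamma_{-1}=0$ implies $\gamma_2=0$. By (\ref{eq:uvC}),
\[
v(z)=\int e^{s\omega z}\,dm(s),\qquad m=\sum_{k=-1}^2\sum_j\gamma_kq_j\,\delta_{kq_j}.
\]
A compactly supported complex measure on $\mathbb R$ is determined by its moments, so the form of $v$ forces $m$ to be carried by the integers. But $m((-1,0))=\gamma_{-1}$, so $\gamma_{-1}=\gamma_2=0$. Then $m((0,1))=\gamma_1$, so $\gamma_1=0$ and $u$ is constant. This last contradiction completes the proof.
\end{proof}

We can now answer the question in the introduction.

\begin{theorem}
\label{thm:main}
For each $f$-entropy exactly one of the following holds.
\begin{itemize}
\item[(a)] $H_f$ is a Tsallis entropy, and every $Q$ of finite entropy is a partner.
\item[(b)] There is a $\rho\in(0,1)$ such that the partners of $H_f$ are exactly the $Q$ of finite entropy whose probabilities are integer powers of $\rho$, and there is at least one partner. In this case $f$ has the form (\ref{eq:logper}), where $\alpha,K>0$ and $\varphi$ has period $\log\rho$.
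\item[(c)] $H_f$ has no partner.
\end{itemize}
Every partner satisfies (\ref{eq:law}) for all $P$. A distribution $Q$ is a partner of some $f$-entropy outside the Tsallis family if and only if it is arithmetic.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:affine} and \ref{thm:law}, $Q$ is a partner exactly when, for some $\alpha$, equation (\ref{eq:scaling}) holds for all $t=q_j$. The corollary of Theorem \ref{thm:affine} then gives everything except the existence statement for arithmetic $Q$. For this we use a log-periodic perturbation, as \cite{bom} does for uniform $Q$. If the $q_j$ are powers of $\rho$, let
\[
f(x)=x^2-x+\varepsilon x^2\sin\Big(\frac{2\pi\log x}{\log\rho}\Big).
\]
Then $f''=2+O(\varepsilon)$ uniformly on $(0,1]$, so $f$ is strictly convex for small $\varepsilon\ne0$. The entropy $H_f$ is bounded and is not a Tsallis entropy, and (\ref{eq:scaling}) holds with $\alpha=2$ for all powers of $\rho$.
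\end{proof}

\begin{corollary}
Let $H_f$ be an $f$-entropy.
\begin{itemize}
\item[(1)] If $(p,1-p)$ is a partner and $\log p/\log(1-p)$ is irrational, then $H_f$ is a Tsallis entropy. This applies to every rational $p\ne\frac12$ in $(0,1)$.
\item[(2)] If $(p,1-p)$ and $(p',1-p')$ are partners and $\frac12\le p'<p<1$, then $H_f$ is a Tsallis entropy, unless $p=\rho$ and $p'=\rho^2$, where $\rho=0.7548\ldots$ is the real root of $\rho^3+\rho^2=1$. For this one pair there are other solutions.
\end{itemize}
\end{corollary}

The arithmetic fact behind (2) is known from the work of Rao, Ruan and Wang on self-similar sets \cite{rrw}. Like them, we obtain it from Ljunggren's theorem \cite{ljunggren}: for $n>k>0$, the polynomial $x^n+x^k-1$ is irreducible over $\mathbb Q$ once its cyclotomic factors are removed.

\begin{proof}
The first statement of (1) is contained in Theorem \ref{thm:main}. If $p$ is rational and $p^m=(1-p)^n$ with $m,n\geq1$, then comparing denominators gives $m=n$, so $p=\frac12$.

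For (2), suppose that $H_f$ is not a Tsallis entropy. By Theorem \ref{thm:main} the two coins are $(\rho^k,\rho^n)$ and $(\rho^l,\rho^m)$ for some $\rho\in(0,1)$, with $1\le k<l\le m<n$. So $\rho$ is a root of both
\[
T_1=x^n+x^k-1\qquad\text{and}\qquad T_2=x^m+x^l-1 .
\]
As $T_1$ is monic, $\rho^l\ne\frac12$, and so $l<m$. By Ljunggren's theorem, each $T_i$ is the minimal polynomial $M$ of $\rho$ times cyclotomic factors.

If $\zeta^k=\zeta^n=1$, then $\zeta\rho$ is a root of $T_1$, hence of $M$, hence of $T_2$. Since $\rho^l+\rho^m=1$, this forces $\zeta^l=\zeta^m=1$. The same holds with the roles reversed, so $\gcd(k,n)=\gcd(l,m)$. Replacing $\rho$ by a power, we may assume that both are $1$.

Two numbers of modulus $1$ with sum $1$ are $e^{\pm i\pi/3}$. A root of unity at which $T_i$ vanishes is therefore a primitive sixth root. It is a simple root, because the two terms of $T_i'$ have different moduli there. So each $T_i$ is $M$ or $(x^2-x+1)M$. As $n>m$, we get
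\begin{align*}
T_1&=(x^2-x+1)T_2\\
&=x^{m+2}-x^{m+1}+x^m+x^{l+2}-x^{l+1}+x^l-x^2+x-1 .
\end{align*}
The term $-x^{m+1}$ must cancel, so $l=m-1$. What remains is $x^{m+2}+x^l-x^2+x-1$, so $l=2$. Thus $(k,l,m,n)=(1,2,3,5)$.

Conversely, $\rho^3+\rho^2=1$ implies $\rho^5+\rho=1$ by the same identity. Both coins are then partners of the entropy constructed in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}
\label{sec:discussion}
For many entropies in use, the log-periodic case can be excluded at once. Suppose that $f''$ is continuous and positive on $(0,1)$, and that $f''(tx)/f''(x)$ has a limit as $x\to0$ for every $t\in(0,1)$. If $H_f$ has a partner, then (\ref{eq:scaling}) makes this ratio invariant under $x\mapsto q_1x$, so it is independent of $x$. Then $f''$ is a multiple of a power of $x$, and $H_f$ is a Tsallis entropy. In this class even a fair coin is a sufficient test. An example is the Kaniadakis entropy \cite{kaniadakis} with $0<\kappa<1$, for which
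\[
f''(x)=\tfrac12(1+\kappa)x^{\kappa-1}+\tfrac12(1-\kappa)x^{-\kappa-1}.
\]
It has no partner. For \emph{every} non-deterministic $Q$ of finite entropy there are two three-state systems of equal Kaniadakis entropy whose products with $Q$ have different entropies.

An injective function of $H_f$ has the same partners as $H_f$. Theorem \ref{thm:main} therefore also applies to such transforms of $f$-entropies, among them the R\'enyi entropies of finite positive order.

The number of states cannot be lowered. By strict convexity, $H_f(p,1-p)$ determines the set $\{p,1-p\}$. So with two states in place of three, (\ref{eq:partner}) would hold for all $f$ and $Q$.

Nor can convexity be traded for smoothness. Let $Q$ be any finite distribution and let $\alpha>0$. The function $\omega\mapsto\sum_jq_j^\alpha\sin(\omega\log q_j)$ is almost periodic with mean zero, so it vanishes at some $\omega>0$. Then $\lambda=\sum_jq_j^{\alpha+i\omega}$ is real, and
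\[
f(x)=x^\alpha\cos(\omega\log x)-x
\]
satisfies $H_f(P\otimes Q)=\lambda H_f(P)+1-\lambda$ for all finite $P$. This $f$ is analytic on $(0,\infty)$. For large $\alpha$ it has any prescribed number of continuous derivatives on $[0,1]$, and $H_f\geq0$. When all systems are available as partners, smoothness can take the place of convexity, as in \cite{enciso}. With a single partner it cannot, and it is the convexity of $f$ that makes the order $\alpha$ real.

\end{document}
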